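# Near-Optimal ω-Regular Defenses Are Computable in One-Sided Turn-Based Security Games with Irreversible Hidden Progress

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intruder can gain capabilities without being seen, and can pace the intrusion so that sensors report almost nothing unusual. Choosing countermeasures then means solving a partially observable stochastic game, whose value cannot in general be approximated. We show that this obstacle disappears under an assumption typical of attack graphs: hidden progress is irreversible. We consider finite turn-based games with a fully informed attacker whose actions need not be observed. The hidden state may only increase or, more generally, may depart only boundedly often from a course fixed by the observations. For every such game and every ω-regular objective, we compute to any precision the best probability that the defender can guarantee, together with a strategy that guarantees it up to that precision. The strategy is a finite controller driven by sequential statistical tests. Unbounded memory is necessary, since finite-memory strategies may guarantee only 0 when the value is 1. The result concerns computability, and our bounds are not practical.

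## 1 Introduction

An attack graph records how an intruder can turn the capabilities it holds into new ones. Adding a defender who patches, blocks and monitors yields a stochastic game, from which a model checker can synthesize defenses [1, 2]. The weak point of this method is observation. Some attack steps leave no trace, others only change the statistics of a noisy sensor, and the attacker decides when to take them.

Khakpour and Parker [1] model this situation by one-sided security games, in which the attacker sees everything and the defender does not. They propose to merge chains of hidden steps into single visible steps and to solve the resulting game of perfect information. Their treatment excludes objectives that mention hidden variables or count steps, and the merging can change the value (Example 1). This leaves open the question behind their work: *can a near-optimal defense against a partly invisible attacker be computed at all?*

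For arbitrary games it cannot. Even without an opponent, the optimal probability of reaching a target is not approximable [4]. Approximation is possible for hierarchical probabilistic automata [6], multiple-environment MDPs [7, 8, 9] and reachability in posterior-deterministic POMDPs [10]. None of these models has an opponent who acts during the play.

Security games have structure that general games lack: a capability that the defender cannot revoke is gained once and kept. We prove that this structure makes the value approximable for *all* ω-regular objectives, even with noisy sensors and hidden attacker actions.

There are two main difficulties. First, the defender can never rule out a hidden state that the attacker may still enter. This defeats the usual method of sampling until some hidden state can be discarded. Second, the attacker can use a revealing action so rarely that it occurs infinitely often while leaking arbitrarily little information in total.

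Our solution separates statistics from control. For each hidden state, a monitor bets against the hypothesis that the game is in that state, and raises an alarm whenever it has won enough. A finite controller reads the observations and alarms, and maintains a promised success probability for each hidden state. The core of the paper shows that every strategy can be replaced, with small loss, by such a controller of *computably bounded* size.

Our contributions are:

1. an algorithm that approximates the value and synthesizes a near-optimal defense, for all ω-regular objectives in finite one-sided turn-based games with irreversible hidden progress, and in the wider class of hierarchical games (Theorem 1);
2. a finite, checkable description of near-optimal strategies in these games (Theorems 2 and 3);
3. an example showing that no method producing finite-memory strategies can achieve the same (Example 2).

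Section 2 gives preliminaries and Section 3 states the main result. Section 4 introduces monitored controllers, and Section 5 states their soundness and completeness. Sections 6–8 contain a discussion, related work and conclusions. The longer proofs are in the appendix.

## 2 Preliminaries

Vectors are compared coordinatewise. We write $\mathbf 1_T$ for the indicator vector of $T$, $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. "Within $\varepsilon$" refers to the maximum norm. $\mathrm{KL}$ denotes relative entropy.

### 2.1 One-Sided Stochastic Games

**Definition 1 (One-Sided Game).** A game $\mathcal G$ has finite sets $S$ of *visible states* and $H$ of *hidden states*, and an initial state $(s_0,h_0)$. Each $s\in S$ has a finite nonempty set $D(s)$ of defender actions. For each $(s,h)$ and $d\in D(s)$, the attacker's actions form a finite nonempty set $\mathrm{Act}(s,h,d)$ of rational probability distributions on $S\times H$.

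In each round the defender picks $d$. The attacker sees $d$ and picks $\alpha\in\mathrm{Act}(s,h,d)$. The next state is drawn from $\alpha$, and its visible part is called the *observation*. The defender sees only its own actions and the visible states. The attacker sees the whole history. A player with a single action effectively passes, so any order of turns can be modeled.

### 2.2 Objectives and Strategy Synthesis

Strategies may randomize and use unbounded memory. An objective is an ω-regular set $W\subseteq(S\times H)^\omega$, given by a deterministic parity automaton. A sequence of priorities is accepting if the largest priority occurring infinitely often is even. We put

$$\mathrm{val}(\sigma)=\inf_\tau \Pr\nolimits^{\sigma,\tau}(W),\qquad \mathrm{val}=\sup_\sigma \mathrm{val}(\sigma),$$

where $\sigma$ and $\tau$ range over defender and attacker strategies. This is the order of quantifiers in the rPATL operator $\langle\!\langle D\rangle\!\rangle\mathsf P$ [3]. Next, until and bounded-until formulas over arbitrary sets of states are ω-regular, as are their complements.

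## 3 Security Games with Irreversible Hidden Progress

Call $(s',h')$ a *$d$-successor* of $(s,h)$ if some action in $\mathrm{Act}(s,h,d)$ gives it positive probability.

**Definition 2 (Monotone and Hierarchical Games).** A game is *monotone* if $H$ can be linearly ordered so that no transition decreases the hidden state. It is *hierarchical* if its states can be assigned integer levels so that:

- no transition decreases the level;
- for all $(s,h)$, $d$ and $s'$, at most one $d$-successor of the form $(s',h')$ has the same level as $(s,h)$.

The second notion extends hierarchical probabilistic automata [5] to games. A monotone game is hierarchical, with the rank of $h$ as its level.

**Security Games.** Consider a partially observable security game of [1] in which no capability that a defense can modify is the consequence of an unobservable rule. Every attacker variable that a defense can modify then agrees with the defender's copy of it. Every other attacker variable can only change from false to true. The game is therefore monotone. Hierarchical games also allow hidden capabilities to be revoked, provided that the outcomes of defenses are visible and the number of secret gains is bounded.

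**Theorem 1.** *There is an algorithm which, given a hierarchical game, an ω-regular objective and a rational $\varepsilon\in(0,1)$, outputs a rational number $\underline v$ and a program for a defender strategy $\sigma$ such that*

$$\underline v\ \le\ \mathrm{val}(\sigma)\ \le\ \mathrm{val}\ \le\ \underline v+\varepsilon .$$

The proof is in Section 5. Two examples show why simpler approaches fail.

**Example 1 (Merging hidden steps).** An unobservable rule yields a capability $e$ with probability $1/2$. An observable rule requires $e$ and yields the goal $g$ with probability $1/2$. The defender's only action sets $\mathit{blocked}$. The attacker starts, and the objective is $\neg g\ \mathsf U\ \mathit{blocked}$.

The transformation in the arXiv version of [1] merges the two rules into one action with success probability $1/4$, after which the defender moves. This gives the value $3/4$. The true value is $1$ if the turn passes after every action. It is $1/2$ if the attacker keeps the turn during unobservable actions, because the first rule can be retried. So the equivalence stated there needs further hypotheses.

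**Example 2 (Finite memory fails).** A host is *clean* or *owned*, and starts clean. In each round the defender either waits or isolates the host, which freezes the game. If the defender waits, the attacker may secretly take the host. A sensor then shows 1 with probability $1/3$ if the host is clean and $2/3$ if it is owned, and shows 0 otherwise. The objective is $\Diamond\mathit{owned}\Leftrightarrow\Diamond\mathit{isolated}$.

The value is 1. Let $Z_t$ be 2 or $1/2$ according to whether the $t$-th reading is 1 or 0. Isolate once $\sum_{k\ge1}\delta2^{-k}\prod_{k\le t'\le t}Z_{t'}$ reaches 1. While the host is clean, this sum is a nonnegative martingale starting at $\delta$, so a false isolation has probability at most $\delta$. Once the host is owned, the sum tends to infinity almost surely.

Every finite-memory strategy has value 0, even if it is randomized. While the attacker waits, the memory is a finite Markov chain. Almost surely it either isolates the clean host or enters a bottom component in which it never isolates. Both readings are always possible, so that component remains closed after an attack. Attacking sufficiently late therefore wins with probability arbitrarily close to 1.

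**Normal Form.** We make two reductions.

**Lemma 1.** *A hierarchical game with an ω-regular objective can be effectively transformed into a monotone game with a parity objective $\pi:S\times H\to\mathbb N$. Strategies translate effectively in both directions and keep their values.*

*Proof.* See Appendix A.

Next we make coin tosses explicit. Give each visible state $s$ two *copies* with the same actions as $s$. Add a defender action *toss*, which leads from $s$ or a copy of $s$ to each copy of $s$ with probability $1/2$ and leaves the hidden state unchanged. Give the copies priority 1 and raise all other priorities by 2.

A strategy of the old game becomes a deterministic strategy of the new game, which samples each action by an almost surely finite sequence of fresh tosses [23]. Conversely, call a strategy of the new game *proper* if, against every attacker, it almost surely does not toss forever. A proper strategy can be run in the old game with private coins. Neither translation lowers the value of the strategy.

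From now on $\mathcal G$ is the monotone parity game with tosses, while $\mathrm{val}$ remains the value of the original game. We write $n=|H|$ and let $\lambda$ be the least positive probability in $\mathcal G$.

## 4 Monitored Controllers

A *move* is a triple $m=(s,d,F)$ with $d\in D(s)$ and $F\subseteq H$, where $F=\emptyset$ if $s$ is a copy. Informally, $F$ contains the hidden states in which the defender has given up. For $i\in H$, let $\pi_i(m)=\pi(s,i)$ if $i\notin F$. If $i\in F$, let $\pi_i(m)$ be a fixed even number above all priorities.

An attacker action is *static* if it surely keeps the hidden state unchanged. Let $P_i(m)$ be the set of observation distributions of the static actions in $\mathrm{Act}(s,i,d)$. This set may be empty.

**Stealth.** We first identify the observations that an attacker can keep producing while remaining plausible under several hidden states at once.

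**Definition 3 (Stealthy Set).** Let $A\subseteq H$. A nonempty set $B\subseteq S$ is *$A$-exposed* at $m$ if there are *bets* $e_i:S\to[0,\infty)$, for $i\in A$, such that:

- $\sum_j\mu(j)e_i(j)\le1$ for all $i\in A$ and $\mu\in P_i(m)$;
- $\prod_{i\in A}e_i(j)\ge1$ for all $j\in B$, with strict inequality for some $j\in B$.

Otherwise $B$ is *$A$-stealthy* at $m$.

For a distribution $\nu$ on $S$, define

$$\mathrm{cost}_A(m,\nu)=\sum_{i\in A}\ \min_{\mu\in\operatorname{conv}P_i(m)}\mathrm{KL}(\nu\,\|\,\mu),\qquad\text{with }\min\emptyset=\infty .$$

**Lemma 2.** *Let $B$ be $A$-stealthy at $m$ and let $j\in B$.*

*(a) For each $i\in A$, some $\mu\in P_i(m)$ satisfies $j\in\operatorname{supp}\mu\subseteq B$.*

*(b) For each $\beta>0$, some distribution $\nu$ on $B$ satisfies $\mathrm{cost}_A(m,\nu)<\beta\,\nu(j)$.*

*Proof.* See Appendix A.

Stealth is weaker than exact imitation. Suppose that two hidden states can produce the distributions $(\frac12,\frac12-t,t)$ and $(\frac12-t,\frac12,t)$ respectively, for $0\le t\le\frac12$. No common distribution produces the third observation. Yet it can be produced with probability $t$ at cost $O(t^2)$.

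**Controllers.** The next definition has a parameter $A$ that is needed in the proofs. The final strategy uses $A=\emptyset$.

**Definition 4 (Controller).** Let $A\subseteq H$ and $\Lambda=H\setminus A$. An *$(A,\varepsilon)$-controller* has finitely many vertices. A vertex $v$ carries:

- a move $m(v)=(s(v),d(v),F(v))$;
- a set $\mathrm{in}(v)\subseteq S$;
- vectors $y(v)\in\mathbb R^\Lambda$ and $y^j(v)\in\mathbb R^\Lambda$ for $j\in S$.

For each $j\in\mathrm{in}(v)$ and $T\subseteq\Lambda$ there is an *edge* $(v,j,T)$. It is labeled by a *lottery*, that is, a distribution on the vertices with visible state $j$. The *mean* of a lottery is the expectation of $y$ under it. We require:

- **(C1)** $y_i(v)\le\sum_j\mu(j)\,y^j_i(v)$ for all $i\in\Lambda$ and $\mu\in P_i(m(v))$.
- **(C2)** The lottery of $(v,j,T)$ has mean at least $y^j(v)-\varepsilon\mathbf 1_T$.
- **(C3)** Every stealthy component is even.

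A *component* is a nonempty set of edges such that the graph joining the source of each edge to the support of its lottery is strongly connected. Its *silent set* $A'$ consists of the hidden states that belong to none of its sets $T$, so $A'\supseteq A$. The component is *stealthy* if, at each of its vertices $v$, the observations on its edges from $v$ form an $A'$-stealthy set at $m(v)$. It is *even* if, for every $i\in A'$, the largest $\pi_i(m(v))$ over its vertices is even.

Informally, $y_i(v)$ is the success probability promised in case the hidden state is $i$. The set $T$ lists the current alarms, and an alarm for $i$ allows this promise to fall by $\varepsilon$.

**Definition 5 (Certificate).** An *$\varepsilon$-certificate* is an $(\emptyset,\varepsilon)$-controller with a vertex at $s_0$, with $\mathrm{in}(v)=S$ everywhere and all entries in $[-\varepsilon,1+\varepsilon]$, such that:

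- **(C4)** $y_i(v)\le\sum_{j,i'}\alpha(j,i')\,y^j_{i'}(v)+2\varepsilon$ for all $i\in H$ and $\alpha\in\mathrm{Act}(s(v),i,d(v))$.
- **(C5)** $y_i(v)\le2\varepsilon$ for all $i\in F(v)$.

Its *claim* is the largest $y_{h_0}(v)$ over the vertices with $s(v)=s_0$.

**Running a Certificate.** A *test* is a triple $(v,A,B)$ such that $B$ is $A$-exposed at $m(v)$. Fix bets for each test. Keep an account for each test $(v,A,B)$, each $i\in A$ and each opening time $t\in\mathbb N$. Initial balances are positive and proportional to $2^{-t}$. They are scaled so that the total $K_i$ of the accounts of $i$ starts at most at $\varepsilon$.

The *monitored strategy* starts at a vertex attaining the claim. At a vertex $v$ it plays $d(v)$, observes $j$, and proceeds as follows.

1. Each opened account of a test at $v$ is multiplied by the corresponding bet $e_i(j)$.
2. The alarms are $T=\{i:K_i>2\varepsilon\}$. For each $i\in T$, all accounts of $i$ are rescaled by a common factor so that $K_i=\varepsilon$.
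3. The next vertex is drawn from the lottery of $(v,j,T)$.

At any time only finitely many accounts have been opened, and the others form geometric tails. The strategy is therefore computable when the certificate and the bets are algebraic.

## 5 Soundness and Completeness

**Theorem 2 (Soundness).** *The monitored strategy of an $\varepsilon$-certificate with claim $c$ is proper and has value at least $c-5n\varepsilon/\lambda$.*

*Proof.* See Appendix B.

**Theorem 3 (Completeness).** *From $\mathcal G$ and a rational $\varepsilon\in(0,1)$ one can compute $N$ such that some $\varepsilon$-certificate with at most $N$ vertices has claim at least $\mathrm{val}-2\varepsilon$.*

*Proof.* See Appendix C.

*Proof of Theorem 1.* Put $\varepsilon'=\lambda\varepsilon/(8n)$ and compute $N$ for $\varepsilon'$. With at most $N$ vertices, there are finitely many choices of moves and of supports for the lotteries. Condition (C3) depends only on these choices. It is decidable, because being exposed is an existential statement over the reals. All other conditions are polynomial inequalities.

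Using the decision and sampling algorithms for real closed fields [24], find the largest integer $k$ such that some $\varepsilon'$-certificate with at most $N$ vertices has claim at least $k\varepsilon'$. Compute such a certificate and its bets, with algebraic entries. By Theorem 3, $\mathrm{val}\le(k+3)\varepsilon'$. By Theorem 2, the monitored strategy guarantees $\underline v=k\varepsilon'-5n\varepsilon'/\lambda$. The difference is at most $\varepsilon$. ∎

**Corollary 1.** *For every ω-regular objective, the value can be approximated and near-optimal strategies can be computed in:*

1. *the security games of [1] in which no capability that a defense can modify is the consequence of an unobservable rule;*
2. *multiple-environment MDPs in which a fully informed adversary may secretly switch the environment a given number of times;*
3. *posterior-deterministic POMDPs.*

*Proof.* Case 1 was shown to be monotone in Section 3. In case 2, record the number of switches in the hidden state and use it as the level. In case 3, the state, action and observation determine the next state, so one level suffices. An initial choice of the hidden state needs one further level. ∎

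## 6 Discussion

Three features of Theorem 1 are unavoidable. Some restriction on the game is needed, by [4]. Approximation cannot be replaced by exact computation, since the exact value problem is undecidable for hierarchical probabilistic automata [6]. Finally, Example 2 shows that the strategy cannot have finite memory. In particular, it cannot be obtained by running a positional strategy of a finite perfect-information abstraction.

The bound $N$ involves iterated exponentials, and we have not implemented the algorithm. The theorem does not cover simultaneous moves, expected rewards or nested probability operators. Against a less informed attacker, the synthesized strategy keeps its guarantee but need not be near-optimal.

## 7 Related Work

**Games in Security.** Aslanyan et al. [2] synthesize defenses under perfect information. The one-sided model, including the persistence of hidden capabilities, comes from Khakpour and Parker [1]. Horák et al. [11] approximate general one-sided games with discounted payoffs.

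**Analysis under Partial Observation.** Values of hierarchical probabilistic automata can be approximated [6]. That model has neither observations nor an opponent. Parity values can be approximated in multiple-environment MDPs [7, 8, 9], where the hidden environment is fixed before the play. Fijalkow et al. [10] approximate reachability values of posterior-deterministic POMDPs. Theorem 1 contains these computability results, though not their complexity bounds.

Among results with an opponent, Chatterjee et al. [12] approximate the uniform value of hidden stochastic games under a Doeblin condition. Asta and Avni [13] solve parity games in which a fixed hidden type restricts the opponent's moves. Ashok et al. [14] approximate Pareto frontiers for several reachability objectives under perfect information. Fournier and Gimbert [15] decide emptiness for tree automata in which an opponent makes boundedly many real choices, with qualitative acceptance conditions. Lemma 1 uses a standard indexing of merging runs, which also appears there.

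**Techniques.** Vectors of promises for an uninformed player go back to repeated games with incomplete information [16]. Arguing at an extremal point where two value functions are furthest apart is familiar from [17, 18]. Lemma 2(b) rests on the known duality between betting and relative entropy [19]. The accounts are change detectors in the tradition of [20, 21]. The quadratic cost of rare actions is the square-root law of covert communication [22]. To our knowledge, the certificates and the bound on their size are new.

## 8 Conclusions

In finite one-sided turn-based games with irreversible hidden progress, near-optimal defenses can be computed for every ω-regular objective. A finite controller and statistical monitors are always enough. The complexity of the problem, and its extension to expected costs and simultaneous moves, are not settled here.

# Appendix

## A. Proofs of Lemmas 1 and 2

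*Proof of Lemma 1.* First put the state of the parity automaton into the hidden state. It is updated deterministically from the current state of the game. So the game stays hierarchical, and the objective becomes a parity condition on states.

For each $s,d,s'$, let $g_{s,d,s'}$ be the partial map sending $h$ to the unique $h'$, if any, such that $(s',h')$ is a $d$-successor of $(s,h)$ on the same level. Add to the visible state a list enumerating $H$. After action $d$ and observation $s'$, update the list as follows. Apply $g_{s,d,s'}$ to every entry, delete undefined entries, keep only the first occurrence of each element, and append the missing elements in a fixed order. The defender can compute this list, so it reveals nothing new.

Replace the hidden state $h$ by the pair consisting of the level and the place of $h$ in the list. In each round, either the level rises, or the level is unchanged and the place does not increase. Ordering pairs by increasing level and then by decreasing place makes the game monotone. States with a wrongly recorded level are unreachable, and we make them absorbing. ∎

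*Proof of Lemma 2.* (a) Suppose the statement fails for $i$. Then every $\mu\in P_i(m)$ with $\mu(j)>0$ has $\mu(B)\le1-\lambda$. The bet $e_i=\mathbf 1_B+\lambda\mathbf 1_{\{j\}}$, with all other bets equal to 1, shows that $B$ is exposed.

(b) Let $E_i$ be the set of functions $e:S\to[0,\infty)$ that vanish outside $B$ and satisfy $\mu\cdot e\le1$ for all $\mu\in P_i(m)$. It is convex, contains $\mathbf 1_B$, and is compact by (a). Hence

$$C=\Big\{g\in\mathbb R^B:\ g\le\textstyle\sum_{i\in A}\log e_i\text{ on }B\text{ for some }e_i\in E_i\Big\}$$

is nonempty, closed, convex and downward closed. Since $B$ is stealthy, $\beta\mathbf 1_{\{j\}}\notin C$. Separation gives a distribution $\nu$ on $B$ with $\sup_{g\in C}\nu\cdot g<\beta\nu(j)$.

Let $\mu_i$ minimize $\mathrm{KL}(\nu\|\cdot)$ on $\operatorname{conv}P_i(m)$. The minimum is finite by (a). Put $e_i=\nu/\mu_i$ on $\operatorname{supp}\nu$ and $e_i=0$ elsewhere. The derivative of $\mathrm{KL}(\nu\|\cdot)$ at $\mu_i$ towards $\mu\in P_i(m)$ is $1-\mu\cdot e_i$. It is nonnegative, so $e_i\in E_i$. For $0<t<1$, the vector $g_t=\sum_i\log((1-t)e_i+t)$ lies in $C$. Finally, $\nu\cdot g_t\to\mathrm{cost}_A(m,\nu)$ as $t\to0$. ∎

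## B. Proof of Theorem 2

Fix an attacker strategy. Let $v_t$, $h_t$ and $K_i(t)$ be the vertex, hidden state and totals at the start of round $t$. Then $0\le K_i(t)\le2\varepsilon$. Put

$$\Phi_t=y_{h_t}(v_t)-K_{h_t}(t).$$

**One round.** Condition on the past and on the attacker's action, and let $i=h_t$. If the action is static, (C1) and (C2) give

$$\mathbb E\,y_i(v_{t+1})\ge y_i(v_t)-\varepsilon\Pr(i\in T).$$

The bets of $i$ have mean at most 1, and an alarm removes more than $\varepsilon$ from $K_i$. Hence

$$\mathbb E\,K_i(t+1)\le K_i(t)-\varepsilon\Pr(i\in T).\tag{1}$$

So $\mathbb E\,\Phi_{t+1}\ge\Phi_t$. If the action is not static, (C4), (C2) and the bounds on the totals give $\mathbb E\,\Phi_{t+1}\ge\Phi_t-5\varepsilon$.

A non-static action raises the hidden state with probability at least $\lambda$. The expected number of non-static rounds is therefore at most $(n-1)/\lambda$. Adding $5\varepsilon$ to $\Phi$ for each such round gives a submartingale that is bounded in $L^1$. Thus $\Phi_t$ converges almost surely, and by bounded convergence

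$$\mathbb E\,\Phi_\infty\ge c-\varepsilon-5\varepsilon(n-1)/\lambda.\tag{2}$$

**Alarms for the true state.** For each $i$, consider the process equal to $2\varepsilon$, $K_i(t)$ or $0$ according to whether $h_t<i$, $h_t=i$ or $h_t>i$. It obeys (1) in static rounds at $i$ and is constant in other static rounds. It rises by at most $2\varepsilon$ in a non-static round. Since it is nonnegative, the expected number of alarms for $i$ in static rounds at $i$ is finite.

So, almost surely, from some time on the hidden state is a constant $i$, all actions are static, and $i$ raises no alarm.

**The limit component.** Almost surely, each lottery used infinitely often produces each of its outcomes infinitely often. The edges used infinitely often then form a component $E$, whose silent set $A'$ contains $i$.

Suppose the set $B$ of observations of $E$ at some vertex $v$ were $A'$-exposed. Choose a time $t$ from which only edges of $E$ are used. The accounts of the test $(v,A',B)$ with opening time $t$ are positive when opened and are never rescaled afterwards. Their product never decreases, and it is multiplied infinitely often by a fixed factor greater than 1. This contradicts the bound $2\varepsilon$ on the totals.

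Hence $E$ is stealthy, and it is even by (C3). Copies have priority 1, so $E$ contains a vertex whose state is not a copy. The strategy is therefore proper.

If some vertex $v$ of $E$ has $i\in F(v)$, then $\Phi_\infty\le2\varepsilon$ by (C5). Otherwise the play is in $W$. In both cases $\Phi_\infty\le\mathbf 1_W+2\varepsilon$. With (2), this gives $\Pr(W)\ge c-5n\varepsilon/\lambda$. ∎

## C. Proof of Theorem 3

A strategy yields an infinite tree of promises. We cannot simply round them, because the errors would accumulate. Instead we apply a strictly convex function to each coordinate, which creates slack wherever that coordinate varies. Where some coordinates barely vary, we hold them constant and recurse on the others (Lemma 4). A second recursion secures the parity conditions of the coordinates held constant (Lemma 3).

### C.1 The Tree of a Strategy

Fix $\sigma$ with $\mathrm{val}(\sigma)\ge\mathrm{val}-\varepsilon$. By Section 3, we may assume that $\sigma$ is deterministic and that, after any history, it almost surely stops tossing.

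A *position* is a finite sequence $u$ of visible states starting with $s_0$. We write $s(u)$ for its last state and $uj$ for its extension by $j$. Let $x_i(u)\in[0,1]$ be the probability of $W$ that $\sigma$, continued after $u$, guarantees from the state $(s(u),i)$.

Put $F(u)=\{i:x_i(u)\le\varepsilon\}$ if $s(u)$ is not a copy, and $F(u)=\emptyset$ otherwise. Let $m(u)=(s(u),\sigma(u),F(u))$ and $\pi_i(u)=\pi_i(m(u))$.

A *walk* is a random path from a given position. At each position $w$ it either stops or draws the next observation from a distribution $\nu_w$. It is *bounded* if its length is bounded. It is an *$i$-walk* if always $\nu_w\in\operatorname{conv}P_i(m(w))$. Its *$A$-cost* is the expected sum of $\mathrm{cost}_A(m(w),\nu_w)$ along the path. We use three facts.

**(P1)** *For every $\alpha\in\mathrm{Act}(s(u),i,\sigma(u))$ we have $x_i(u)\le\sum_{j,i'}\alpha(j,i')\,x_{i'}(uj)$. In particular, $x_i$ is a submartingale along $i$-walks.*

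Indeed, the attacker can play $\alpha$ and continue almost optimally, and $W$ is prefix-independent.

**(P2)** *An $i$-walk is almost surely finite or accepting for $\pi_i$.*

The walk is produced by an attacker strategy from hidden state $i$, continued arbitrarily if the walk stops. The value $x_i$ at the current position is at most the conditional probability of $W$. By Lévy's zero–one law, that probability tends to $\mathbf 1_W$. So on almost every infinite path outside $W$ we have $x_i\to0$, and hence $i\in F(u)$ infinitely often. Such paths are accepting for $\pi_i$, as are the paths in $W$.

**(P3)** *If a walk has $A$-cost at most $\delta$ and $i\in A$, then its law is within $\sqrt\delta$ in total variation of the law of an $i$-walk. The latter is bounded if the former is.*

To see this, replace each $\nu_w$ by the minimizing $\mu$, and stop at positions that the first walk cannot reach. Then apply the chain rule for relative entropy and Pinsker's inequality.

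### C.2 Windows

Suppose that sets $\mathrm{in}(u)\subseteq S$ are given for the positions in a set $R_0$. A walk *respects* them if each $\nu_w$ is supported in $\mathrm{in}(w)$ and the walk stops outside $R_0$. For $u\in R\subseteq R_0$, let

$$\mathrm{esc}_A(u,R)=\lim_{\delta\downarrow0}\ \sup\ \Pr(\text{the walk leaves }R).$$

The supremum is over respecting walks from $u$ with $A$-cost at most $\delta$. By truncation, it suffices to consider bounded walks that stop on leaving $R$.

**Definition 6 (Window).** An *$A$-window of depth $L$* consists of sets of positions $R_0\supseteq\dots\supseteq R_L\ne\emptyset$ and sets $\mathrm{in}(u)\subseteq S$ for $u\in R_0$. For all $k<L$ and $u\in R_{k+1}$ we require:

- **(W1)** $uj\in R_k$ for every $j\in\mathrm{in}(u)$;
- **(W2)** $\mathrm{esc}_A(u,R_k)\le1/L$.

A position $u\in R_0$ is *active* if $\mathrm{in}(u)\neq\emptyset$. The *rank* of the window is the number of distinct moves at active positions. The window is *$\eta$-tight* if for each $u\in R_0$ there is $u'\in R_L$ with $s(u')=s(u)$ and $x(u')$ within $\eta$ of $x(u)$.

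Any block of consecutive sets of a window is again a window. Below, $\Lambda=H\setminus A$, and $x(u)$ is restricted to $\Lambda$ when compared with vectors in $\mathbb R^\Lambda$.

An $(A,\varepsilon)$-controller *follows* a window if each vertex $v$ has a *template* $u\in R_0$ such that $m(v)=m(u)$, $\mathrm{in}(v)=\mathrm{in}(u)$, and $y(v)$ and all $y^j(v)$ are within $\varepsilon$ of $x(u)$ and $x(uj)$ respectively.

**Proposition 1.** *From $\mathcal G$, $A\subseteq H$, $r\in\mathbb N$ and a rational $\varepsilon\in(0,1)$ one can compute $L,N\ge1$ with the following property. Every $A$-window of depth at least $L$ and rank at most $r$ is followed by an $(A,\varepsilon)$-controller with at most $N$ vertices. Moreover, for each $u\in R_L$, some lottery on its vertices with state $s(u)$ has mean at least $x(u)-\varepsilon\mathbf 1$. In particular, the controller is nonempty.*

The proof uses only (P1)–(P3). So the accuracy $\varepsilon$ here is independent of the one defining $F(u)$, and $L$ and $N$ do not depend on $\sigma$.

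Theorem 3 follows by taking $A=\emptyset$, $\mathrm{in}(u)=S$, and every $R_k$ equal to the set of all positions. Condition (C4) comes from (P1), and (C5) from the definition of $F(u)$. The claim is at least $x_{h_0}(s_0)-\varepsilon\ge\mathrm{val}-2\varepsilon$.

### C.3 Removing a Priority

**Lemma 3.** *Consider an $A$-window of depth at least 2 and positive rank. Let $i\in A$, and let $\mathrm{top}_i$ be the largest $\pi_i(u)$ over active positions. Let $Q\subseteq S$ omit $s(u_0)$ for some $u_0\in R_2$. For $u\in R_1$, define:*

- *$\mathrm{in}'(u)=\emptyset$, if $\mathrm{top}_i$ is even and $\pi_i(u)=\mathrm{top}_i$;*
- *otherwise, $\mathrm{in}'(u)$ is the union of the subsets of $\mathrm{in}(u)\setminus Q$ that are $A$-stealthy at $m(u)$.*

*Then for every $L'$ there is an $A$-window of depth $L'$ and smaller rank, with sets $\mathrm{in}'$, whose positions lie in $X=\{u\in R_1:s(u)\notin Q\}$.*

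*Proof.* In this proof walks respect $\mathrm{in}'$, and cost means $A$-cost. Call $R\subseteq X$ a *trap* if $\mathrm{esc}_A(u,R)<1$ for some $u\in R$. Put

$$O=\{u\in X:\mathrm{in}'(u)\ne\emptyset,\ \pi_i(u)=\mathrm{top}_i\},\qquad R'_0=X\setminus O.$$

The set $O$ is empty unless $\mathrm{top}_i$ is odd.

**Claim 1.** *$R'_0$ is a trap.*

Suppose not, and fix $\delta>0$. Build a walk from $u_0$ in phases, the $k$-th having conditional cost at most $\delta2^{-k}$, for $k\ge1$. From a position in $O$, a phase is one step given by Lemma 2(b). From a position in $R'_0$, a phase is a bounded walk that leaves $R'_0$ with probability at least $1/2$ and ends on leaving it. The whole walk stops on leaving $X$.

Almost surely this walk leaves $X$ or visits $O$ infinitely often. Since $\mathrm{in}'$ avoids $Q$, it can leave $X$ only by leaving $R_1$. By (W2), this has probability at most $3/4$ when $\delta$ is small. So with probability at least $1/4$ the path is infinite, consists of active positions, and visits $O$ infinitely often. Such a path is not accepting for $\pi_i$. For small $\delta$, this contradicts (P3) and (P2).

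**Claim 2.** *If $R$ is a trap, then so is*

$$R^-=\{u\in R:\ uj\in R\text{ for all }j\in\mathrm{in}'(u),\text{ and }\mathrm{esc}_A(u,R)\le1/L'\}.$$

Suppose not, and fix $\beta>0$. There is $t>0$ such that, from every $u\in R\setminus R^-$, some bounded walk leaves $R$ with probability $P\ge t$ at cost at most $\beta P$. If $uj\notin R$ for some $j\in\mathrm{in}'(u)$, this follows from Lemma 2(b), as there are only finitely many triples $(m,B,j)$. Otherwise it follows from $\mathrm{esc}_A(u,R)>1/L'$.

From $u\in R^-$, first use a bounded walk of cost at most $\beta t/2$ that leaves $R^-$ with probability at least $1/2$ and ends on leaving it. If it ends in $R\setminus R^-$, continue as above. Thus from every $u\in R$, some bounded walk leaves $R$ with probability $P\ge t/2$ at cost at most $2\beta P$.

Repeat these walks until $R$ is left. This happens almost surely, and the total cost is at most $2\beta$. Since $\beta$ was arbitrary, $R$ is not a trap, a contradiction.

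Now put $R'_{k+1}=(R'_k)^-$. These sets are traps, hence nonempty, and they satisfy (W1) and (W2). Every active position of the new window was active before and has priority below $\mathrm{top}_i$. So the rank is smaller. ∎

### C.4 Gaining Slack

Put $\rho=\varepsilon/10$ and $f(t)=t+\rho t^2$, applied to vectors coordinatewise. On $[0,1]$ we have $t\le f(t)\le t+\rho$ and $1\le f'\le2$, and

$$f(t)=f(c)+f'(c)(t-c)+\rho(t-c)^2.\tag{3}$$

Given a window, let $S_0=\{s(u):u\in R_0\}$. For $s\in S_0$, let $V_s\subseteq\mathbb R^\Lambda$ be the closed convex hull of the vectors $f(x(u))$ with $u\in R_0$ and $s(u)=s$.

An *open* controller is defined like a controller, except that the lottery of an edge $(v,j,T)$ may also give weight to finitely many points of $V_j$, called *terminals*. Terminals count towards the mean. Components may use only edges without terminals.

**Lemma 4.** *Suppose that $\Lambda\ne\emptyset$ and that Proposition 1 holds for all proper supersets of $A$. One can compute $\eta>0$, $L_1\ge2$ and $N_0$ with the following property. Every $\eta$-tight $A$-window of depth $L_1$ is followed by an open $(A,\varepsilon)$-controller with at most $N_0$ vertices such that, for all $s\in S_0$ and $z\in V_s$, some lottery on its vertices with state $s$ has mean at least $z+(\rho/n)\mathbf 1$.*

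*Proof.* Let $L'$ and $N'$ be the largest bounds given by Proposition 1 for proper supersets of $A$, with accuracy $\rho$ and rank equal to the number of moves. Put

$$L_1=2L',\qquad M=n|S|+1,\qquad \Gamma=(L'+1)M,\qquad \Gamma'=(|S|+1)(\Gamma+1).$$

Define scales $t_0=\rho\lambda/(100nL')$ and $t_{k+1}=t_k^6$, and put $\eta=t_{(n+1)\Gamma'}$.

We build the controller in layers, starting from the empty one. At any stage, let $Y_s$ be the set of vectors dominated by a convex combination of $V_s$ and the vectors $y(v)$ with $s(v)=s$. This set is closed, convex and downward closed, and its generators have entries in $[-1,2]$. Write $\langle p,Y\rangle=\max_{y\in Y}p\cdot y$, and let

$$\theta=\max_{s,p}\ \big(\langle p,V_s\rangle+\rho\|p\|-\langle p,Y_s\rangle\big),$$

where $s$ ranges over $S_0$ and $p$ over distributions on $\Lambda$. Then $\theta\le\rho$. By separation,

$$f(x(u))+b'-\theta\mathbf 1\in Y_{s(u)}\qquad\text{whenever }u\in R_0\text{ and }\|b'\|\le\rho.\tag{4}$$

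If $\theta\le0$, then $\langle p,Y_s\rangle\ge\langle p,V_s\rangle+\rho/n$ for all $s$ and $p$. These maxima must be attained at vertices of the controller, so the conclusion follows by separation. Otherwise, let $(s^*,p^*)$ attain $\theta>0$. We add a layer as follows.

**Step 1: choosing the coordinates to hold constant.** One of the $n+1$ intervals $(t_{(k+1)\Gamma'},t_{k\Gamma'})$, $0\le k\le n$, contains no coordinate of $p^*$. Let $J\subseteq\Lambda$ index the coordinates above this interval. It is nonempty because $t_0<1/n$. Let $p$ agree with $p^*$ on $J$ and vanish elsewhere, and put $b=\rho p/\|p\|$.

By tightness, there is $u^*\in R_{L_1}$ with state $s^*$ and $p^*\cdot f(x(u^*))\ge\langle p^*,V_{s^*}\rangle-3\eta$. Put

$$c=x(u^*),\qquad a=f(c)+b-\theta\mathbf 1,\qquad \Delta(u)=\max_{i\in J}|x_i(u)-c_i|.$$

For $s\in S_0$, define

$$\mathrm{mar}(s)=\max_{y\in Y_s}\ \min_{i\in J}\,(y_i-a_i),\qquad \chi(s)=\max\Big(\mathrm{mar}(s),\ \inf_{u\in R_0,\ s(u)=s}\Delta(u)\Big).$$

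The maximum defining $\mathrm{mar}(s)$ is attained at a point with entries in $[-1,2]$.

Cut the chosen interval into $|S|+1$ open intervals, each spanning $\Gamma+1$ steps of the scale. One of them contains no $\chi(s)$. Name its scales $\gamma_0>\dots>\gamma_{\Gamma+1}$, and put $\kappa=\gamma_\Gamma$ and $\zeta=\gamma_{\Gamma+1}=\kappa^6\ge\eta$. Then:

- $p^*_i\ge\gamma_0$ and $b_i\ge\rho\gamma_0$ for $i\in J$, while $p^*_i\le\zeta$ for $i\notin J$;
- each $s\in S_0$ has $\chi(s)\ge\gamma_0$ or $\chi(s)\le\zeta$.

Call $s$ *critical* if $\chi(s)\le\zeta$.

The state $s^*$ is critical. Indeed, $p^*\cdot b=\rho\|p\|$ and $\|p^*\|\le\|p\|+n\zeta$, so

$$\langle p^*,Y_{s^*}\rangle=\langle p^*,V_{s^*}\rangle+\rho\|p^*\|-\theta\le p^*\cdot a+4n\zeta.$$

If $\mathrm{mar}(s^*)>0$, a point $y\in[-1,2]^\Lambda$ attaining it has $p^*\cdot(y-a)\ge\mathrm{mar}(s^*)/2-3n\zeta$. Hence $\mathrm{mar}(s^*)\le14n\zeta<\gamma_0$. Since also $\Delta(u^*)=0$, we get $\chi(s^*)<\gamma_0$.

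**Step 2: a potential.** Define

$$\psi(u)=\kappa-\sum_{i\in J}b_if'(c_i)\,(x_i(u)-c_i).$$

We show that

$$\psi(u)\ge\rho^2\gamma_0\,\Delta(u)^2\qquad\text{for all }u\in R_0\text{ with }s(u)\text{ critical}.\tag{5}$$

Choose $u'\in R_0$ with $s(u')=s(u)$ and $\Delta(u')\le2\zeta$. Let $g$ agree with $f(x(u))-f(c)$ on $J$ and vanish elsewhere. Put $t=\kappa^3$ and $b'=b-tg+6\zeta\mathbf 1_J$.

If $\|b'\|\le\rho$, then by (4) and convexity $Y_{s(u)}$ contains

$$(1-t)f(x(u'))+tf(x(u))+b'-\theta\mathbf 1.$$

On $J$ this vector exceeds $a$ by at least $2\zeta$, which contradicts $\mathrm{mar}(s(u))\le\zeta$. Therefore

$$0<\|b'\|^2-\rho^2\le-2t\,b\cdot g+12n\zeta+n(6\zeta+2t)^2\le-2t\,b\cdot g+21n\zeta.$$

So $b\cdot g\le11n\kappa^3\le\kappa$. Expanding $b\cdot g$ by (3) and using $b_i\ge\rho\gamma_0$ gives (5).

**Step 3: a window for $A\cup J$.** For $0\le k\le L'$, let

$$R'_k=\{u\in R_{k+1}:\ s(u)\text{ is critical and }\Delta(u)\le\gamma_{(k+1)M}\}.$$

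These sets decrease and contain $u^*$.

For $u\in R'_0$, let $k$ be largest with $u\in R'_k$. There are fewer than $M$ numbers $|x_i(uj)-c_i|$ with $i\in J$ and $j\in S$. So we can choose $\gamma(u)=\gamma_\ell$, with $kM\le\ell<(k+1)M$, such that none of them lies in $(\gamma(u)^6,\gamma(u)]$. Note that $\Delta(u)$ and $\kappa$ are at most $\gamma(u)^6$.

Call $(i,j)$ *quiet* at $u$ if $|x_i(uj)-c_i|\le\gamma(u)^6$, and *loud* otherwise. Put

$$\mathrm{in}'(u)=\{j\in\mathrm{in}(u):\ j\text{ is critical and }(i,j)\text{ is quiet for all }i\in J\}.$$

Condition (W1) holds. With $k\ge1$ as above and $j\in\mathrm{in}'(u)$, we have $uj\in R_k$ and $\Delta(uj)\le\gamma_{kM}$, so $uj\in R'_{k-1}$.

For (W2), let $u\in R'_{k+1}$ and $\gamma=\gamma_{(k+1)M}$. Then $\Delta(u)$ and $\kappa$ are at most $\gamma^6$, so $\psi(u)\le3n\gamma^6$. Take a bounded walk from $u$ that respects $\mathrm{in}'$, stops on leaving $R'_k$, and has $(A\cup J)$-cost at most $\delta$. Its last position $w$ lies in $R_0$ and has a critical state.

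By (P1) and (P3), $\mathbb E\,x_i(w)\ge x_i(u)-\sqrt\delta$ for each $i\in J$. Hence $\mathbb E\,\psi(w)\le3n\gamma^6+2n\sqrt\delta$. By (5) and Markov's inequality,

$$\Pr(\Delta(w)>\gamma)\le\frac{3n\gamma^6+2n\sqrt\delta}{\rho^2\gamma_0\gamma^2}.$$

As $\delta\to0$, this bound tends to at most $3n\gamma\le1/(2L')$. The only other way to leave $R'_k$ is to leave $R_{k+1}$. Since $u\in R_{k+2}$, the original (W2) bounds the limiting probability of this by $1/(2L')$. So (W2) holds for the new window.

By hypothesis, this window is followed by a nonempty $(A\cup J,\rho)$-controller $C'$ with at most $N'$ vertices.

**Step 4: restoring the coordinates in $J$.** The new layer consists of the vertices of $C'$. Let $v$ be one of them, with template $u$, and write $\gamma=\gamma(u)$. Enlarge $\mathrm{in}(v)$ to $\mathrm{in}(u)$. Subtract $5\rho$ from all existing entries. For $i\in J$, put

$$y_i(v)=a_i+\kappa,\qquad y^j_i(v)=\begin{cases}a_i+\kappa&\text{if }(i,j)\text{ is quiet},\\ f(x_i(uj))+b_i-\theta-\gamma^3&\text{if }(i,j)\text{ is loud}.\end{cases}$$

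All entries are within $6\rho<\varepsilon$ of those of the template. Outside $J$, condition (C1) is unaffected, and

$$y^j_i(v)\le x_i(uj)-4\rho\qquad(i\in\Lambda\setminus J).\tag{6}$$

Now let $i\in J$ and $\mu\in P_i(m(u))$. If $(i,j)$ is quiet throughout $\operatorname{supp}\mu$, then (C1) holds with equality. Otherwise (3) and (P1) give

$$\sum_j\mu(j)f(x_i(uj))\ge f(c_i)-2\gamma^6+\rho\lambda\gamma^2.$$

For every $j$, quiet or loud, we have $y_i^j(v)\ge f(x_i(uj))+b_i-\theta-\gamma^3$. Therefore

$$\sum_j\mu(j)y_i^j(v)\ge a_i+\rho\lambda\gamma^2-\gamma^3-2\gamma^6\ge a_i+\kappa.$$

This proves (C1).

**Step 5: edges.** If $j\in\mathrm{in}'(u)$ and $T\cap J=\emptyset$, keep the lottery of $(v,j,T)$ from $C'$. It satisfies (C2), because $y^j(v)$ and all new vertices have entries $a_i+\kappa$ on $J$.

For every other edge we show that $y^j(v)-\varepsilon\mathbf 1_T\in Y_j$. This supplies a lottery on older vertices and terminals that satisfies (C2). Since $u\in R_1$, we have $uj\in R_0$, so (4) applies.

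*Case i: for some $i\in J$, either $(i,j)$ is loud or $i\in T$.* Put $b'=b+3\gamma^6\mathbf 1_J-\gamma^3\mathbf 1_{\{i\}}$. By Step 4, including (6),

$$y^j(v)-\varepsilon\mathbf 1_T\le f(x(uj))+b'-\theta\mathbf 1.$$

Also $\|b'\|^2-\rho^2\le7n\gamma^6-2\rho\gamma_0\gamma^3\le0$. Now apply (4).

*Case ii: otherwise.* Then all pairs $(i,j)$ are quiet and $j$ is not critical. Since $\Delta(uj)<\gamma_0$, we must have $\mathrm{mar}(j)\ge\gamma_0$. Let $y'\in Y_j\cap[-1,2]^\Lambda$ attain this margin. By (4) and convexity,

$$(1-\rho)\big(f(x(uj))+b-\theta\mathbf 1\big)+\rho y'\in Y_j.$$

On $J$, this vector is at least $a_i+\rho\gamma_0-2\gamma^6\ge a_i+\kappa$. Outside $J$, it is at least $x_i(uj)-4\rho$. By (6), it dominates $y^j(v)$.

No edge leads from an older vertex to a new one. So a component containing a new vertex uses only edges kept from $C'$. It is then a component of $C'$ with the same silent set, and (C3) is preserved.

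**Step 6: termination.** A new vertex has a critical state $s$ and entries $a_i+\kappa$ on $J$. Since $\mathrm{mar}(s)\le\zeta$, it differs from each older vertex with state $s$ by at least $\kappa-\zeta\ge\eta$ in some coordinate. All entries lie in $[-1,2]$, so there are at most $|S|\lceil3/\eta+1\rceil^n$ layers. Each has at most $N'$ vertices, which gives $N_0$. ∎

### C.5 Proof of Proposition 1

We use induction on $|\Lambda|$ and, for fixed $A$, on $r$. Take $\eta$ and $L_1$ from Lemma 4, or $\eta=1$ and $L_1=2$ if $\Lambda=\emptyset$.

**Making the window tight.** Partition $[0,1]^H$ into $\lceil1/\eta\rceil^n$ boxes of side at most $\eta$, and put $L=L_1|S|\lceil1/\eta\rceil^n$. The set of pairs (state, box) met by $R_k$ is nonempty and can only shrink as $k$ grows. So it is the same at both ends of some block $R_k\supseteq\dots\supseteq R_{k+L_1}$ with $k+L_1\le L$. This block is an $\eta$-tight window of depth $L_1$ and rank at most $r$. Renumber it from 0. We provide the required lotteries for all of its $R_0$, which contains the original $R_L$.

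If its rank is 0, choose one position of $R_0$ for each state and each box of side at most $\varepsilon$ that occur together. Use these positions as vertices, with their exact vectors. There are no edges, and (C1) follows from (P1). From now on, assume that the rank is positive.

**The pieces.** Let $C_0$ be the open controller of Lemma 4, or the empty controller if $\Lambda=\emptyset$. Put $\varepsilon'=\rho/(4n)$.

For each $i\in A$, we construct an enumeration $s_{i,1},s_{i,2},\dots$ of $S_0$ and controllers $C_{i,1},C_{i,2},\dots$. Suppose that $Q=\{s_{i,1},\dots,s_{i,k-1}\}\ne S_0$. By tightness, some position of $R_2$ has its state outside $Q$. Lemma 3, applied to $i$ and $Q$, gives a window of smaller rank and any desired depth. By induction, that window is followed by a nonempty $(A,\varepsilon')$-controller $C_{i,k}$ of computably bounded size. Choose one of its vertices as its *root*, and let $s_{i,k}\notin Q$ be the state of the root.

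**Linking the pieces.** For $s\in S_0$ and $z\in V_s$, define a lottery $\mathrm{lot}_s(z)$. With probability $t=\rho/(12n)$, it chooses uniformly among the $|A|$ roots with state $s$. Otherwise it uses the lottery for $z$ from Lemma 4. If $A=\emptyset$ take $t=0$, and if $\Lambda=\emptyset$ take $t=1$. In every coordinate $i\in\Lambda$, its mean is at least

$$z_i+\rho/n-3t>z_i+\varepsilon'.$$

Take the disjoint union of all the pieces and make two changes.

- In $C_0$, replace each terminal $z\in V_j$ by $\mathrm{lot}_j(z)$.
- At a vertex $v$ of $C_{i,k}$ with template $u$, enlarge $\mathrm{in}(v)$ from $\mathrm{in}'(u)$ to $\mathrm{in}(u)$. Give each new edge $(v,j,T)$ the lottery $\mathrm{lot}_j(f(x(uj)))$. This is defined because $u\in R_1$.

Call the modified and new edges *links*. In the second case $y^j(v)\le f(x(uj))+\varepsilon'\mathbf 1$. So every link satisfies (C2) *strictly* in every coordinate of $\Lambda$. Its lottery also gives positive weight to every root whose state is its observation.

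The result satisfies (C1) and (C2), follows the window, and has computably bounded size. For $u\in R_0$, the lottery $\mathrm{lot}_{s(u)}(f(x(u)))$ has mean at least $x(u)$. Only (C3) remains.

**Verifying (C3).** Let $E$ be a stealthy component with silent set $A'$. If $E$ has no link, it is a component of a single piece and is therefore even. Suppose that it has a link.

*First, $A'=A$.* Suppose $i\in A'\setminus A$. Let $v$ be a vertex of $E$ with the largest value $\bar y$ of $y_i$, and let $(v,j,T)\in E$. By Lemma 2(a), some $\mu\in P_i(m(v))$ has $\mu(j)>0$ and is supported on observations that $E$ uses at $v$. For each such observation $j'$, condition (C2) gives $y_i^{j'}(v)\le\bar y$, since $i$ is silent. Then (C1) forces $y^j_i(v)=\bar y$.

Hence (C2) is an equality in coordinate $i$ on this edge, and all vertices in its lottery have $y_i=\bar y$. In particular, the edge is not a link. By strong connectivity, the same holds for every edge of $E$, a contradiction.

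*Second, for each $i\in A$, the priority $\mathrm{top}_i$ is even and occurs in $E$.* Suppose not. Let $k$ be least such that $E$ has a link with observation $s_{i,k}$. Then the root of $C_{i,k}$ is a vertex of $E$.

Let $v$ be any vertex of $E$ in $C_{i,k}$, with template $u$, and let $B$ be the set of observations that $E$ uses at $v$. The set $B$ avoids $Q=\{s_{i,1},\dots,s_{i,k-1}\}$. Otherwise, since $\mathrm{in}'(u)$ avoids $Q$, there would be a link contradicting the choice of $k$. Moreover, $B$ is $A$-stealthy, and by our supposition the first clause in the definition of $\mathrm{in}'(u)$ in Lemma 3 does not apply. Hence $B\subseteq\mathrm{in}'(u)$.

So all edges of $E$ at $v$ are original edges of $C_{i,k}$. By strong connectivity, $E$ has no link, a contradiction.

Every vertex of $E$ has an active template, so $\mathrm{top}_i$ is the largest value of $\pi_i$ in $E$. Thus $E$ is even. This proves Proposition 1, and with it Theorem 3. ∎
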